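# The Unseen Variables Problem: Recovering True Variable Importance under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The importance of a variable depends on what else is in the model, and most datasets record only some of the variables that matter. Existing methods bound the true importance using a sensitivity parameter that states how much the missing variables matter. We show that the true importance can instead be *estimated* when the recorded covariates are a random fraction $\rho$ of a pool of $p$ covariates with individually small coefficients. This is the premise behind the common practice of judging unobserved confounders by observed ones. For least squares, our estimator is consistent for every fixed $\rho>0$, with no assumption on the correlations among recorded and unrecorded variables. The smallest sufficient fraction is $1/\log p$, up to $\log\log$ factors. When the covariance has bounded norm, the minimax error is $(\log p)^{-2+o(1)}$. When it has condition number $\kappa$, the error drops to $p^{-1/2}$ at the sharp threshold $\rho=\big(\frac{\kappa-1}{\kappa+1}\big)^2$. Consistency extends to classification losses and general importance metrics.

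## 1 INTRODUCTION

Scientists use variable importance (VI) to learn which features drive an outcome. The quantity they want is the importance of a feature to the model that sees every relevant variable. The quantity they can compute is its importance to a model that sees the variables someone happened to record. Donnelly et al. (2026) address this gap with UNIVERSE, which widens a Rashomon set of near-optimal models until its range of VI values covers the truth. As in other sensitivity analyses, the analyst must say in advance how much the missing variables can matter. More data do not remove the width that this choice adds.

Their opening example suggests a further question. It tracks the importance of a credit feature as other features are added one at a time. The true importance lies at the far end of such a curve, beyond the last recorded feature. *Does the part of the curve that we can see determine the part that we cannot?*

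Some link between recorded and unrecorded variables is needed. We use the one proposed by Altonji et al. (2005): the pool of confounders is large, none dominates, and the recorded ones are a random sample. For uncorrelated covariates the curve is a straight line on average, and extrapolation is easy. Correlation is the obstacle. A recorded variable may duplicate a missing one, and a group of variables may matter only when all its members are present.

In this work, we show that the answer is yes for every correlation structure. Our estimator runs gradient descent on the full regression, including the coefficients of variables that were never recorded, and uses the recorded variables to track its progress (Theorem 1). We prove nearly matching lower bounds (Theorem 2) and locate the exact threshold for fast estimation (Theorem 3). We then extend consistency beyond least squares (Theorem 4).

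## 2 RELATED WORK

We draw on work on (i) variable importance and the Rashomon effect, (ii) unobserved confounding, and (iii) estimating the unseen.

**Variable Importance and the Rashomon Effect.** Common VI metrics include model reliance (Fisher et al., 2019) and leave-one-covariate-out importance, or LOCO (Lei et al., 2018). Because many models may fit equally well (Breiman, 2001), Fisher et al. (2019) report VI across a Rashomon set. Donnelly et al. (2026) extend this idea to omitted variables. Their framework allows general model classes and gives bounds. Ours restricts the model class, makes a sampling assumption, and gives consistent estimates. Neither set of assumptions implies the other.

**Unobserved Confounding.** Sensitivity analyses bound omitted variable bias given the explanatory power of the omitted variables (Cinelli and Hazlett, 2020; Chernozhukov et al., 2022). Altonji et al. (2005) and Oster (2019) calibrate that power from the observed covariates, and Diegert et al. (2022) explain why correlation between observed and omitted variables undermines this calibration. The closest work to ours samples the covariates explicitly. Altonji et al. (2019) derive bounds under a factor model with random coefficients. Diegert et al. (2025) study how sensitivity parameters behave under covariate sampling. Loh and Vansteelandt (2021) propose extrapolating a sequence of adjusted estimates. To our knowledge, no consistent estimator was known for fixed coefficients and unrestricted correlations.

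**Estimating the Unseen.** Extrapolating from a sample to species not yet seen goes back to Goodman (1949) and Good and Toulmin (1956). Valiant and Valiant (2011) showed that a $1/\log p$ fraction suffices to count distinct elements approximately; see also Wu and Yang (2018). That problem is the special case of ours in which any two covariates are identical or independent, and Theorem 2(b) adapts their moment-matching argument. Kong and Valiant (2018) use polynomials in the covariance matrix to estimate explained variance from few individuals, with all variables observed.

## 3 METHODS

Let $Y$ be an outcome, let $X\in\mathbb R^d$ be the *core* variables whose importance we want, and let $W$ be a pool of at most $p$ *background* variables. The dimension $d$ is fixed and $p$ is large. All variables have mean zero and finite variance, and $\mathbb EW_j^2\le1$. We write $\Sigma=\mathbb EWW^\top$. Unmarked norms are Euclidean or operator norms.

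**Assumption 1 (Random recording).** Each background variable is recorded independently with a known probability $\rho\in(0,1)$. The recorded set $S$ is the same for all individuals and is independent of their data. The analyst sees $(Y,X,W_S)$, with $W_S$ listed in random order, and is told nothing about $W_{S^c}$.

Except in Corollary 1, the law of the recorded variables is known exactly. Probabilities then refer to $S$ and to the estimator's own randomness.

We begin with the least-squares regression of $Y$ on $X$ and *all* of $W$. Let $\Omega$ be the covariance matrix of the residuals of $(Y,X)$ after regression on $W$. The best loss achievable with core coefficients $\theta$ is
$$\Omega_{YY}-2\theta^\top\Omega_{XY}+\theta^\top\Omega_{XX}\theta .$$
Thus $\Omega$ determines which core coefficients occur in each Rashomon set of the full model. It also gives the true coefficients, LOCO and subtractive model reliance:
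$$\theta^*=\Omega_{XX}^{-1}\Omega_{XY},\qquad \mathrm{LOCO}_i=\frac{(\theta_i^*)^2}{(\Omega_{XX}^{-1})_{ii}},\qquad \mathrm{MR}_i=2(\theta_i^*)^2\,\mathrm{Var}(X_i).\tag{1}$$

Each entry of $\Omega$ is a difference of two residual variances, those of the half-sum and half-difference of two coordinates of $(Y,X)$. It therefore suffices to estimate, for an observed scalar $Z$,
$$\sigma^2=\min_xQ(x),\qquad Q(x)=\mathbb E(Z-x^\top W)^2=Q(0)-2b^\top x+x^\top\Sigma x .$$

**Assumption 2 (Diffuse coefficients).** For a known $\gamma\in(0,1/2]$, some minimizer $\beta$ of $Q$ satisfies $\|\beta\|\le1$ and $\|\beta\|_\infty\le p^{-\gamma}$.

Other constants are handled by rescaling $Z$. Some such assumption is necessary, since a single dominant confounder is missed with probability $1-\rho$ and can then look like noise. The assumption allows the omitted variables to be jointly strong and to outnumber the recorded ones.

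Let $\mathcal P(\gamma)$ be the class of laws satisfying Assumption 2. For $\Lambda\ge1$, let $\mathcal P(\gamma,\Lambda)$ be the subclass with $\|\Sigma\|\le\Lambda$.

### 3.1 Estimating Importance under Arbitrary Correlation

Suppose first that $\|\Sigma\|\le\Lambda$. Put $A=\Sigma/\Lambda$, $a=b/\Lambda$, and
$$K=\Big\lfloor\frac{\gamma\log p}{24\log(\rho^{-1}\log p)}\Big\rfloor,\quad \rho'=\frac{\rho}{10K^2},\quad q=\lceil3\log p\rceil,\quad H=\frac{\sqrt q}{\rho'},\quad \tau_k=p^{-\gamma}(81H)^k .$$
Let $t_0=0$ and $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$. Starting from $x^{-1}=x^0=0$, consider accelerated gradient descent (Beck and Teboulle, 2009) with corrections $r^k$:
$$y^k=x^{k-1}+\frac{t_{k-1}-1}{t_k}(x^{k-1}-x^{k-2}),\qquad u^k=y^k-Ay^k+a,\qquad x^k=u^k-r^k.\tag{2}$$

We cannot run (2), because $Ay^k$ involves unrecorded variables. We use inverse probability weights instead (Horvitz and Thompson, 1952). A *mask* is a diagonal matrix $D$ whose diagonal entries are independently $1/\rho'$ with probability $\rho'$ and $0$ otherwise. Lemma 1 shows how to draw many independent masks supported on $S$. A *replay* runs (2) with the same corrections, but replaces $A$ by $AD_k$ at step $k$, using a fresh mask each time. We mark its iterates with tildes. The estimator is as follows.

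1. For $k=1,\dots,K$, run a fresh replay as far as $\tilde u^k$. Choose $r^k$ so that $\tilde u^k-r^k$ is the vector $\tilde u^k$ clipped coordinatewise to $[-2\tau_k/3,\,2\tau_k/3]$.
2. Run two more fresh replays to step $K$. Multiply each result by a fresh mask to obtain $\hat x$ and $\hat x'$.
3. Return $\hat\sigma^2=Q(0)-b^\top(\hat x+\hat x')+\hat x^\top\Sigma\hat x'$.

These vectors are defined on the whole pool, but only their coordinates in $S$ are ever needed. Those coordinates depend only on $\Sigma_{SS}$, $b_S$ and the masks. The clipping is there because a variable with a zero true coefficient can still be an excellent proxy for $Z$. Gradient descent would lean on it, and the result would depend on whether it was recorded.

When no bound on $\|\Sigma\|$ is available, we first remove the large eigenvalues by a ridge regression on about half of the recorded variables (Appendix A.2).

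**Theorem 1.** *Fix $\gamma$. Let $p$ be sufficiently large and $K\ge1$. For every law in $\mathcal P(\gamma,\Lambda)$, with probability at least $1-p^{-\gamma/2}$,*
$$|\hat\sigma^2-\sigma^2|\le 8\Lambda/K^2 .$$
*With the preliminary ridge step, the same holds for every law in $\mathcal P(\gamma)$ with $\Lambda=68\rho^{-1}\log p$. In that case,*
$$|\hat\sigma^2-\sigma^2|\le C_\gamma\,\frac{\log^2(\rho^{-1}\log p)}{\rho\log p}.$$

**Theorem 1 shows that any fixed fraction of the confounders asymptotically determines the result of adjusting for all of them, however they are correlated.** The matrix $\Sigma$ may be singular or have eigenvalues of order $p$. The estimator runs in polynomial time and also works from samples.

**Corollary 1.** *Suppose in addition that $|W_j|\le1$ and $\mathbb E(Z-\beta^\top W)^4\le1$. Run the estimator on the sample moments of $n\ge p\log^5p$ independent individuals, using $2\Lambda$ in place of $\Lambda$. Then $|\hat\sigma^2-\sigma^2|\le18\Lambda/K^2$ with probability $1-O(1/\log p)$.*

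Suppose each coordinate of $(Y,X)$ satisfies Assumption 2 and has bounded variance, and $\|\Omega_{XX}^{-1}\|$ is bounded. Then the quantities in (1) are locally Lipschitz in $\Omega$, so they are estimated at the same rates.

### 3.2 How Many Variables Must Be Recorded?

For a class $\mathcal P$, let $\mathcal E(\mathcal P)$ be the infimum of all $\Delta$ for which some estimator has error below $\Delta$ with probability at least $3/4$ under every law in $\mathcal P$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all large $p$:*

*(a) If $\rho\le1-p^{-1/2}$, then $\mathcal E(\mathcal P(\tfrac12,1))\ge c\min\big\{1,\big(\log(1/\rho)/\log p\big)^2\big\}$.*

*(b) If $\rho\le1/(16\log p)$, then $\mathcal E(\mathcal P(\tfrac12))\ge c$.*

**With bounded $\|\Sigma\|$, consistent estimation is possible if and only if $\rho=p^{-o(1)}$.** Theorems 1 and 2(a) match up to a constant when $\rho\le1/\log p$, and up to $(\log\log p)^2$ when $\rho$ is fixed. **With unrestricted correlations, the critical fraction is $1/\log p$, up to a factor $(\log\log p)^2$.**

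All our lower bounds apply to importance itself. Take independent noise $\varepsilon$ of variance one, and set $X=Z+\varepsilon$ and $Y=\varepsilon$. Then $\theta^*=\mathrm{LOCO}=1/(1+\sigma^2)$.

### 3.3 A Sharp Threshold for Fast Estimation

The hard cases in Theorem 2 are nearly or exactly collinear. Let $\mathcal W(\kappa)$ be the subclass of $\mathcal P(\frac12)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$. Let $v(B)$ be the residual variance of $Z$ after regression on $W_B$, and define
$$\check\sigma^2=\sum_{B\subseteq S}\rho^{-|B|}\,(1-\rho^{-1})^{|S|-|B|}\,v(B).\tag{3}$$
This estimator extrapolates the curve from the introduction. If each recorded variable is kept with probability $z$, the average residual variance is a polynomial in $z$. Formula (3) evaluates that polynomial at $z=1/\rho$.

**Theorem 3.** *Fix $\kappa>1$ and $\rho\in(0,1)$, and let $\rho^*=\big(\frac{\kappa-1}{\kappa+1}\big)^2$.*

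*(a) If $\rho>\rho^*$, then $\check\sigma^2$ is unbiased and has standard deviation at most $C_{\kappa,\rho}\,p^{-1/2}$ on $\mathcal W(\kappa)$. Moreover, $\mathcal E(\mathcal W(\kappa))\asymp p^{-1/2}$.*

*(b) If $\rho<\rho^*$, then $\sqrt p\,\mathcal E(\mathcal W(\kappa))\to\infty$.*

**Above the threshold, an estimator with no tuning parameter attains the optimal rate. Below it, no estimator attains that rate.** For example, recording half of the confounders suffices when $\kappa<3+2\sqrt2$.

### 3.4 Other Losses and Importance Metrics

Let $V=(X,W)$. Let $\ell(u,y)$ be convex in $u$, with a derivative that is bounded by 1 and 1-Lipschitz, as for the logistic loss. Let $x^*=(\theta^*,\beta)$ minimize $L(x)=\mathbb E\,\ell(x^\top V,Y)$. Following Donnelly et al. (2026), we take importance to be the average of a local score,
$$\Phi=\mathbb E\,\phi(\theta^*,\beta^\top W,X,Y).$$
Here $\phi$ is 1-Lipschitz in its first two arguments jointly, and $|\phi(0,0,\cdot,\cdot)|\le1$. When $X$ is bounded, subtractive model reliance of a core variable has this form, up to a constant factor.

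**Assumption 3.** For fixed constants $\nu,R,\mu,\gamma>0$:

- $\|h^\top V\|_{L^m}\le\nu\sqrt m\,\|h\|$ for all $h$ and all $m\ge2$.
- $\|x^*\|\le R$ and $\|\beta\|_\infty\le p^{-\gamma}$.
- $L(x)-L(x^*)\ge\mu\big(\|x_X-\theta^*\|^2+\mathbb E((x_W-\beta)^\top W)^2\big)$ whenever $\|x-x^*\|\le R+1$.

The last condition says that the model would be identified if $W$ were observed.

**Theorem 4.** *Fix $\rho$. Under Assumptions 1 and 3, there is an estimator with $\hat\Phi-\Phi\to0$ in probability as $p\to\infty$, uniformly over the laws satisfying Assumption 3.*

Here only the outcome model must be diffuse. The core variables may depend strongly on individual background variables.

## 4 CONCLUSION

When confounders are individually weak and recorded at random, the recorded ones contain enough information to recover true variable importance. The analyst needs to know what fraction was recorded, but not how much the remainder would change the answer.

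These results describe what can be learned in principle. Random recording is a substantive assumption, the constants in Theorem 1 are far from practical, and (3) has exponentially many terms. We do not treat decision trees. Three questions about rates remain open: the $\log\log$ gaps, the exact rate for $\rho\le\rho^*$, and the rate for fixed $\rho$ with unrestricted correlations, which we place between $(\log p)^{-2}$ and $(\log p)^{-1+o(1)}$.

## A PROOFS

### A.1 Tracking Gradient Descent

**Lemma 1 (Independent subsamples).** *If $\rho_1+\dots+\rho_J\le\rho$, the analyst can generate subsets $S_1,\dots,S_J$ of $S$ such that, unconditionally, the events $\{j\in S_i\}$ are mutually independent with probabilities $\rho_i$.*

*Proof.* Let $\pi=1-\prod_i(1-\rho_i)\le\rho$. Treat each recorded variable independently. With probability $\pi/\rho$, draw its memberships from the desired product law conditioned on at least one membership. Otherwise give it none. Unconditionally, every variable has the desired product law. ∎

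The estimator uses at most $5K^2$ masks, whose rates sum to at most $\rho/2$. This leaves room for one further independent subsample $S_0$ of rate $\rho/2$.

**Proposition 1.** *Let $Q$ be any quadratic whose matrix satisfies $0\preceq\Sigma\preceq\Lambda I$, with $\Lambda\ge1$. Suppose that $\|\beta\|\le1$, $\|\beta\|_\infty\le p^{-\gamma}$, and*
$$Q(x)\ge Q(\beta)-K^{-2}(1+2\|x-\beta\|)\quad\text{for all }x.\tag{4}$$
*For large $p$, we have $|\hat\sigma^2-Q(\beta)|\le8\Lambda/K^2$ with probability at least $1-Kp^{-2}-K^4p^{-\gamma}$.*

*Proof.* For a random vector $e$, define
$$\mathsf N(e)=\sup_{\|h\|=1}\|h^\top e\|_{L^q},\qquad \mathsf M(e)=(\mathbb E\|e\|^2)^{1/2}.$$

**Step 1: the effect of one mask.** If $y$ is fixed and $f$ is independent of the mask $D$, then
$$\mathsf N\big((D-I)(y+f)\big)\le H\big(\|y\|_\infty+\mathsf N(f)\big),\qquad \mathsf M\big((D-I)(y+f)\big)\le H\big(\|y\|+\mathsf M(f)\big).\tag{5}$$
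For the first bound, condition on $f$, symmetrize, and apply Khintchine's inequality. This bounds the $L^q$ norm in direction $h$ by $H\|(\sum_jh_j^2(y_j+f_j)^2)^{1/2}\|_{L^q}$. By Minkowski's inequality in $L^{q/2}$, this is at most $H\max_j\|y_j+f_j\|_{L^q}$. The second bound follows from $\|D-I\|\le H$.

**Step 2: the iterates stay diffuse.** Condition on $r^1,\dots,r^{k-1}$. These determine the sequence (2) up to $u^k$. Suppose that $\|x^l\|_\infty\le\tau_l$ for $l<k$.

For a fresh replay, put $e^l=\tilde u^l-u^l=\tilde x^l-x^l$ and $f^l=\tilde y^l-y^l$. Then
$$e^l=(I-A)f^l-A(D_l-I)(y^l+f^l).\tag{6}$$
We claim that $\mathsf N(e^l)\le\tau_l/9$ for $l\le k$. The momentum coefficients in (2) lie in $[-1,1]$, so by induction both $\|y^l\|_\infty$ and $\mathsf N(f^l)$ are at most $3\tau_{l-1}$. Since $0\preceq A\preceq I$, equations (5) and (6) give $\mathsf N(e^l)\le9H\tau_{l-1}=\tau_l/9$.

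By Markov's inequality, the replay that defines $r^k$ has $\|e^k\|_\infty\le\tau_k/3$, except with probability $p3^{-q}\le p^{-2}$. Now $x^k=(\tilde u^k-r^k)-e^k$, so $\|x^k\|_\infty\le\tau_k$. Wherever $r^k_j\ne0$, the coordinate $x_j^k$ has the sign of $r_j^k$ and magnitude at least $\tau_k/3\ge\tau_{k-1}$. Therefore
$$\langle r^k,x^k-z\rangle\ge0\quad\text{whenever }\|z\|_\infty\le\tau_{k-1}.\tag{7}$$
These conclusions hold for all $k\le K$ with probability at least $1-Kp^{-2}$. From now on we condition on corrections for which they hold.

**Step 3: the iterates converge.** Let $F=Q/\Lambda$, so that $y^k-x^k=\frac12\nabla F(y^k)+r^k$. For $z$ as in (7), smoothness and convexity give
$$\begin{aligned}F(x^k)&\le F(z)+\langle\nabla F(y^k),x^k-z\rangle+\|x^k-y^k\|^2\\&\le F(z)+\|y^k-z\|^2-\|x^k-z\|^2.\end{aligned}\tag{8}$$
Take $z=(1-1/t_k)x^{k-1}+\beta/t_k$. Put $\delta_k=F(x^k)-F(\beta)$ and $w^k=t_kx^k-(t_k-1)x^{k-1}$. Then $t_k(y^k-z)=w^{k-1}-\beta$ and $t_k(x^k-z)=w^k-\beta$. Multiply (8) by $t_k^2$, and use convexity and $t_k^2-t_k=t_{k-1}^2$:
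$$t_k^2\delta_k+\|w^k-\beta\|^2\le t_{k-1}^2\delta_{k-1}+\|w^{k-1}-\beta\|^2\le\dots\le1 .$$

Let $\Delta=\max_{k\le K}\|w^k-\beta\|$. Each $x^k$ is a convex combination of the $w^l$, so $\|x^k-\beta\|\le\Delta$. Since $t_k\le k$, inequality (4) yields $\Delta^2\le2+2\Delta$, and hence $\Delta\le3$. Using $t_K\ge K/2$ for the upper bound and (4) for the lower bound,
$$|Q(x^K)-Q(\beta)|\le7\Lambda/K^2 .$$

**Step 4: the final loss is estimated accurately.** Put $e=\hat x-x^K$ and $e'=\hat x'-x^K$. These vectors are independent, and
$$\hat\sigma^2-Q(x^K)=(\Sigma x^K-b)^\top(e+e')+e^\top\Sigma e' .$$
Applying (4) on the unit sphere around $\beta$ gives $\|\Sigma\beta-b\|\le(\Lambda+3)/2$. Thus $\|\Sigma x^K-b\|\le5\Lambda$.

Since $\|x^k\|\le4$, equations (5) and (6) give $\mathsf M(e^k)\le4(9H)^k$ by induction. Applying (5) to the last mask gives $\mathsf N(e)\le3H\tau_K$ and $\mathsf M(e)\le12H(9H)^K$. Hence
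$$\|\hat\sigma^2-Q(x^K)\|_{L^2}\le\Lambda\,\mathsf N(e)\big(10+\mathsf M(e')\big)\le\Lambda p^{-\gamma}(81H)^{2K+2}.$$
For large $p$ we have $81H\le(\rho^{-1}\log p)^3$. By the choice of $K$, the right side is at most $\Lambda p^{-\gamma/2}$. Markov's inequality completes the proof. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

We use the matrix Chernoff bound (Tropp, 2012). Suppose that independent positive semidefinite matrices of dimension at most $p$ each have norm at most $1/m$, and that their sum has mean $I$. Then the sum fails to dominate $I/2$ with probability at most $pe^{-m/8}$. It has norm above 2 with probability at most $pe^{-m/3}$, and this second bound needs only that the mean is at most $I$.

**The ridge step.** Replace $Q$ by
$$Q'(x)=\min\{Q(x+y)+\|y\|^2:\ y\text{ is supported on }S_0\}.$$
Explicitly,
$$Q'(x)=Q(x)-(b-\Sigma x)_{S_0}^\top(\Sigma_{S_0S_0}+I)^{-1}(b-\Sigma x)_{S_0}.$$
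Its constant term and its coefficients indexed by $S$ are observable. We bound its matrix $\Sigma'$ by a standard column sampling argument (cf. Bach, 2013).

Let $g_j$ be the columns of $\Sigma^{1/2}$, so that $\|g_j\|\le1$, and let $G=\sum_{j\in S_0}g_jg_j^\top$. By the Woodbury identity,
$$\Sigma'=\Sigma^{1/2}(I+G)^{-1}\Sigma^{1/2}.$$
Let $m=\lceil16\log p\rceil$. View $G+mI$ as a sum of the terms of $G$ and $m$ copies of $I$. Conjugate by $(\rho\Sigma/2+mI)^{-1/2}$ and apply the Chernoff bound. With probability at least $1-1/p$,
$$m(I+G)\succeq G+mI\succeq\rho\Sigma/4 .$$
On this event, $\|\Sigma'\|\le4m/\rho\le68\rho^{-1}\log p$.

Next let $g=b-\Sigma\beta$. Convexity gives $Q(x+y)\ge Q(\beta)-2\|g\|(\|x-\beta\|+\|y\|)$, so
$$Q(x)\ge Q'(x)\ge Q(\beta)-2\|g\|\,\|x-\beta\|-\|g\|^2 .$$
If $\|g\|\le K^{-2}$, both $Q$ and $Q'$ therefore satisfy (4), and $|Q'(\beta)-Q(\beta)|\le\|g\|^2$.

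*Proof of Theorem 1.* Here $g=0$ and $Q(\beta)=\sigma^2$. Apply Proposition 1 to $Q$, or conditionally on $S_0$ to $Q'$. For large $p$, the failure probabilities sum to at most $p^{-\gamma/2}$. ∎

*Proof of Corollary 1.* Now let $Q$ be the empirical loss, defined using all columns of the data, recorded or not. Then $\mathbb E\|g\|^2\le p/n$ and $\mathbb E(Q(\beta)-\sigma^2)^2\le1/n$. With probability $1-O(1/\log p)$, both $\|g\|$ and $|Q(\beta)-\sigma^2|$ are at most $K^{-2}$.

The empirical second-moment matrix has diagonal entries at most 1. On $\mathcal P(\gamma,\Lambda)$, its norm exceeds $2\Lambda$ with probability at most $pe^{-n/(3p)}$. Condition on the data and apply Proposition 1 as before. ∎

### A.3 Proof of Theorem 2

We use the method of two priors. Suppose that two priors induce laws of the analyst's observation within total variation $0.1$. Suppose also that each puts mass at least $0.9$ on members of $\mathcal P$, with $\sigma^2\le s$ under one and $\sigma^2\ge s+2\Delta$ under the other. Any test errs with probability at least $0.45$ under one of the priors, so $\mathcal E(\mathcal P)\ge\Delta$.

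**Part (a).** Let $k=\lceil\log(10p)/\log(1/\rho)\rceil$, which is at most $p$. Form $\lfloor p/k\rfloor$ independent blocks. A block has independent uniform signs $\zeta_0,\dots,\zeta_k$, parameters $\omega_1,\dots,\omega_k\in\{\pm1\}$, and background variables
$$W_i=(\zeta_{i-1}-\omega_i\zeta_i)/2,\qquad i=1,\dots,k .$$
It contributes $(\zeta_0-\zeta_k)/(2\sqrt p)$ to $Z$. The absolute row sums of $\Sigma$ are at most 1, so $\|\Sigma\|\le1$.

Put $\zeta_i'=\omega_1\cdots\omega_i\zeta_i$, so that $W_i=\pm(\zeta'_{i-1}-\zeta_i')/2$. There are two cases.

- If $\prod_i\omega_i=1$, then $\zeta_0-\zeta_k=\sum_i(\zeta'_{i-1}-\zeta'_i)$, with no residual.
- If $\prod_i\omega_i=-1$, then $\zeta_0-\zeta_k=\sum_i\big(1-\frac{2i}{k+1}\big)(\zeta'_{i-1}-\zeta'_i)+\frac2{k+1}\sum_{i=0}^k\zeta_i'$. The last term is the residual.

In both cases $\|\beta\|_\infty\le p^{-1/2}$. The block adds $0$ or $1/(p(k+1))$ to $\sigma^2$, respectively.

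Draw the $\omega_i$ uniformly, subject to every block having product $+1$ under one prior and $-1$ under the other. The two values of $\sigma^2$ differ by at least $1/(4k^2)$. The observation depends only on the parameters of the recorded variables, and any proper subset of a block's parameters is uniform under both priors. Some block is fully recorded with probability at most $p\rho^k\le0.1$. This proves (a).

**Part (b).** Let $k=\lceil\log_2p\rceil$, so that $4k\rho\le1/2$. We use nodes like those of Špalek (2008). On the set $\{0,1,4,\dots,k^2\}\cup\{2,3\}$, let $\psi_m$ be proportional to $1/\prod_{m'\ne m}(m-m')$, with $\psi_0=1$. These divided-difference weights annihilate polynomials of degree at most $k+1$. For $i\ge1$,
$$|\psi_{i^2}|=\frac{12\,k!^2}{(k+i)!\,(k-i)!\,|i^2-2|\,|i^2-3|}\le\frac{12\,e^{-i^2/(2k)}}{|i^2-2|\,|i^2-3|}.$$
The weights $\psi_2$ and $\psi_3$ are bounded, because $\prod_{l\ge1}|1-m/l^2|>0$ for $m=2,3$. Hence, for an absolute constant $C_0$,
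$$\sum_m|\psi_m|(1+m)e^{m/(2k)}\le C_0 .$$
Normalize the positive and negative parts of $\psi$ to distributions $\pi_+$ and $\pi_-$. Both have mean at most $C_0$. Also $\pi_+(0)\ge1/C_0$ and $\pi_-(0)=0$.

Take $J=\lfloor p/(20C_0)\rfloor$ independent uniform signs $\zeta_i$, and let $Z=p^{-1/2}\sum_i\zeta_i$. Put $m_i$ copies of $\zeta_i$ in the pool, with the $m_i$ drawn independently from $\pi_+$ or from $\pi_-$. With probability at least $0.95$ the pool has at most $p$ variables, and the law then lies in $\mathcal P(\frac12)$. Here $\sigma^2=\#\{i:m_i=0\}/p$. This is zero under $\pi_-$ and, with probability tending to one, at least a positive constant under $\pi_+$.

The observation depends only on the numbers of recorded copies. For one $i$, the generating functions of this number under the two priors differ by a multiple, at most 1, of
$$\sum_m\psi_m\big(1+\rho(z-1)\big)^m=\sum_{l>k}\rho^l(z-1)^l\sum_m\psi_m\binom ml .$$
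Since $\binom ml\le(2k)^le^{m/(2k)}$, the absolute coefficients sum to at most $C_0\sum_{l>k}(4k\rho)^l\le C_0/p$. The total variation over all $J$ signs is thus at most $0.05$. ∎

### A.4 Proof of Theorem 3

Let $\lambda=(1-\rho)/\rho$ and $\chi=(\kappa-1)^2/(4\kappa)$. Then $\rho>\rho^*$ is equivalent to $\lambda\chi<1$, and $\rho<\rho^*$ to $\lambda\chi>1$.

Write a scalar or vector function on a Boolean cube as $F(t)=\sum_T\hat F_T\prod_{i\in T}t_i$, and define
$$\|F\|_\lambda^2=\sum_T\lambda^{|T|}\|\hat F_T\|^2,\qquad \eta=\sqrt\lambda+\sqrt{1+\lambda}.$$

**Lemma 2 (Cost of extrapolation).** *If $F$ has degree at most $k$ and $\|F(t)\|\le1$ on the cube, then $\|F\|_\lambda\le(k+1)\eta^k$.*

*Proof.* Parseval's identity for independent Bernoulli$(s)$ coordinates gives
$$\sum_T\|\partial_TF(s\mathbf 1)\|^2\,(s(1-s))^{|T|}\le1,\qquad0\le s\le1.\tag{9}$$
The Jacobi polynomials $P_l^{(j,j)}(1-2s)$ are orthogonal on $[0,1]$ for the weight $(s(1-s))^j$. They equal $\binom{l+j}j$ at $s=0$ and have squared norm $\frac{(l+j)!^2}{(2l+2j+1)\,l!\,(l+2j)!}$ (Szegő, 1975, Chapter 4). By Cauchy–Schwarz, any polynomial $f$ of degree at most $k-j$ satisfies
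$$\|f(0)\|^2\le\Big[\sum_{n=j}^k(2n+1)\binom nj\binom{n+j}j\Big]\int_0^1\|f(s)\|^2(s(1-s))^j\,ds .$$

The Legendre polynomials satisfy
$$\sum_j\binom nj\binom{n+j}j\lambda^j=P_n(1+2\lambda)\le\eta^{2n},$$
where the inequality follows from Laplace's integral formula. So $\lambda^j$ times the bracket is at most $(k+1)^2\eta^{2k}$. Apply this to $f(s)=\partial_TF(s\mathbf 1)$ with $j=|T|$, for which $f(0)=\hat F_T$. Sum over $T$ and use (9). ∎

**Upper bound.** Let $\Gamma=\Sigma^{-1}$. If $t$ is the indicator of a set $T$ of omitted variables, then
$$v(T^c)=\sigma^2+\beta_T^\top(\Gamma_{TT})^{-1}\beta_T=:\sigma^2+u(t).$$
Estimator (3) is the multilinear extension of this function, evaluated at $t_i=1-\mathbf 1\{i\in S\}/\rho$. These coordinates are independent, with mean zero and variance $\lambda$. So the estimator is unbiased and has standard deviation $\|u\|_\lambda$.

Let $\mathsf C_k$ be the Chebyshev polynomials and let $\alpha=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. For $x\in[1,\kappa]$,
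$$\frac1x=\sum_{k\ge0}c_k\,\mathsf C_k\Big(\frac{\kappa+1-2x}{\kappa-1}\Big),\qquad c_0=\kappa^{-1/2},\quad c_k=2\kappa^{-1/2}\alpha^k\ \ (k\ge1).$$
Put $M=((\kappa+1)I-2\Gamma)/(\kappa-1)$ and $D_t=\mathrm{diag}(t)$. Then $\|M\|\le1$, and
$$u=\sum_kc_k\,\beta^\top F_k,\qquad F_k(t)=\mathsf C_k(D_tMD_t)D_t\beta .$$

On the cube $D_t^2=D_t$, so $F_k$ has degree at most $k+1$ and norm at most 1. Its $i$th coordinate vanishes when $t_i=0$, so its coefficient at $T$ is a vector supported on $T$. Cauchy–Schwarz and Lemma 2 now give
$$\|u\|_\lambda\le\sum_kc_k\sqrt{k+1}\,\|\beta\|_\infty\|F_k\|_\lambda\le\frac{2\eta}{\sqrt p}\sum_{k\ge0}(k+2)^{3/2}(\alpha\eta)^k .$$
Finally, $\eta-1/\eta=2\sqrt\lambda$ and $1/\alpha-\alpha=2/\sqrt\chi$. Hence $\alpha\eta<1$ when $\lambda\chi<1$, and the series converges.

**Lower bound.** We show that, for every fixed $j\ge2$ and an absolute constant $c>0$,
$$\liminf_{p\to\infty}\sqrt p\,\mathcal E(\mathcal W(\kappa))\ge c\sqrt{\lambda^j\chi^{j-1}} .\tag{10}$$
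This completes (a), and letting $j\to\infty$ gives (b).

*Step 1: a block of covariates.* Let $m$ be a large power of two, and let $O$ be an $m\times m$ Hadamard matrix scaled to be orthogonal. Set $\Pi=O\,\mathrm{diag}(\xi)\,O^\top$, with independent Bernoulli$(1/(\kappa+1))$ entries $\xi_i$. This is a projection with constant diagonal. By Hoeffding's inequality, we can fix $\xi$ so that the diagonal tends to $1/(\kappa+1)$ and all other entries are $O(\epsilon_m)$, where $\epsilon_m=\sqrt{(\log m)/m}$.

Write $\Gamma=I+(\kappa-1)\Pi=a_m(I+E)$, where $E$ has zero diagonal. Then $a_m\to2\kappa/(\kappa+1)<2$ and $\|E\|\le\kappa$. Since $\Pi^2=\Pi$, all rows of $E$ have the same squared norm, which tends to $\chi$.

For $B\subseteq[m]$, define
$$u(B)=\mathbf 1^\top(\Gamma_{BB})^{-1}\mathbf 1,\qquad \hat u_T=\sum_{B\subseteq T}(-1)^{|T\setminus B|}u(B),\qquad \Xi=\sum_{|T|=j}\hat u_T^2 .$$

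*Step 2: for large $m$, we have $\Xi\ge m\chi^{j-1}/2$.* For $|B|\le j$, expand $(I+E_{BB})^{-1}$ as a sum over walks. The alternating sum $\hat u_T$ keeps exactly the walks in $T$ that visit all of $T$. Thus, for $|T|=j$,
$$a_m\hat u_T=(-1)^{j-1}\sum_{(i_1,\dots,i_j)\text{ ordering }T}E_{i_1i_2}\cdots E_{i_{j-1}i_j}+O(\epsilon_m^j).$$
The squared remainders sum to $O(\log^jm)=o(m)$. Square the main term and sum over $T$. Pairs of orderings that are equal or reversed contribute $(2+o(1))\,m\chi^{j-1}$.

For any other pattern of two orderings, some edge lies in just one of the two paths. Fix the $j-2$ indices outside that edge. The sum over its two endpoints has the form $f^\top Eg$ with $\|f\|\|g\|=O(m\epsilon_m^{2j-3})$. Distinctness of the indices is enforced by zero entries of $f$ and $g$ and by the zero diagonal of $E$. The pattern therefore contributes $O(m^{j-1}\epsilon_m^{2j-3})=o(m)$. The claim follows because $\lim a_m<2$.

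*Step 3: two priors.* Fix such an $m$, large enough that off-diagonal entries of $\Gamma$ are at most $1/j$ in magnitude. Take $J=\lfloor p/m\rfloor$ independent blocks $G\sim N(0,\Gamma^{-1})$. Each contributes $\mathbf 1^\top G/(2\sqrt p)$ to $Z$. From each block, withhold a set $B$ of at most $j$ coordinates, and put the rest in the pool.

A remaining coordinate $i$ has coefficient $(1-\Gamma_{iB}(\Gamma_{BB})^{-1}\mathbf 1)/(2\sqrt p)$, which is at most $p^{-1/2}$ in magnitude. So the law belongs to $\mathcal W(\kappa)$. The block adds $u(B)/(4p)$ to $\sigma^2$, where $0\le u(B)\le j$.

Let $\pi$ give mass $1-\delta\ge1/2$ to $B=\emptyset$ and positive mass to every other allowed $B$. Define a signed measure of total mass zero by
$$\psi(B)=\sum_{T\supseteq B,\ |T|=j}(-1)^{|T\setminus B|}\hat u_T .$$
Then $\sum_B\psi(B)u(B)=\Xi$. Draw the withheld sets independently, either from $\pi$ or from $\pi+\epsilon\psi$, where $\epsilon=0.1\sqrt{\lambda^j/(J\Xi)}$. For large $p$, the latter is a probability distribution.

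The observation is determined by the indicators $t_i$ of coordinates that are withheld or unrecorded. In one block, let $P_0$ be their law when $B=\emptyset$. The image of $\psi$ has density
$$\sum_{|T|=j}\hat u_T\prod_{i\in T}\Big(\frac{t_i}{1-\rho}-1\Big)$$
with respect to $P_0$, and this density has squared $L^2(P_0)$ norm $\lambda^{-j}\Xi$. The image of $\pi$ is at least $P_0/2$. The chi-squared divergence per block is thus at most $2\epsilon^2\lambda^{-j}\Xi=0.02/J$, and the overall total variation is below $0.1$.

The two prior means of $\sigma^2$ differ by
$$\frac{J\epsilon\,\Xi}{4p}=\frac{1+o(1)}{40}\sqrt{\frac{\lambda^j\,\Xi}{mp}} .$$
For large $p$, each prior standard deviation is at most $j\sqrt{2J\delta}/(4p)$. Choose the constant $\delta$ so small that, with probability at least $0.9$ under each prior, $\sigma^2$ is within a quarter of this gap from its mean. The method of two priors gives (10). ∎

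### A.5 Proof of Theorem 4

We fix a number of steps $K$ and a tolerance $\epsilon$. Constants $C$ may depend on both, but not on $p$.

**Polynomial approximation.** On a fixed Euclidean space, every continuous function of at most linear growth is a limit of polynomials in the norm $\sup_u|f(u)|e^{-\|u\|_1}$. This is Bernstein's weighted approximation theorem (see Lubinsky, 2007), extended by tensor products. The 1-Lipschitz functions with $|f(0)|\le1$ are totally bounded in this norm. Hence there is a polynomial $P(u,y)$ in $u$, with bounded degree and bounded measurable coefficients, such that $|P(u,y)-\ell'(u,y)|\le\epsilon e^{|u|}$.

Let $\Lambda=2\nu^2$ and $G(x)=\mathbb E[V\,P(x^\top V,Y)]/\Lambda$. By the moment condition,
$$\|G(x)-\nabla L(x)/\Lambda\|\le\delta\quad\text{for }\|x\|\le2R+1,$$
where $\delta$ is $\epsilon$ times a constant depending only on $\nu$ and $R$. Take $\epsilon\le1/K$ so small that $2K\delta\le1$. We can write $G(x)=\sum_lG_l(x,\dots,x)$ as a finite sum of multilinear maps. By Hölder's inequality, each has norm at most $C$.

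**Replays.** Starting from $x^0=0$, use the recursion
$$u^k=x^{k-1}-G(x^{k-1}),\qquad x^k=u^k-r^k.$$
On core coordinates, masks equal 1 and corrections vanish. Define a replay of $u^k$ recursively by
$$\tilde u^k=\tilde x_{(0)}-\sum_lG_l\big(D_1\tilde x_{(1)},\dots,D_l\tilde x_{(l)}\big),$$
where the $\tilde x_{(i)}$ are independent replays of $x^{k-1}$ and the masks are fresh. Its recorded coordinates are computable from the law of the recorded variables. Choose $r^k$ by clipping the background coordinates of a fresh replay, as before.

The total number of masks is now a constant, so Lemma 1 lets us take a constant rate $\rho'$. By induction, all iterates, replays and corrections then have norm at most $C$, with certainty.

Replace the arguments of $G_l$ by $x^{k-1}$ one at a time. In any unit direction, each resulting difference is the inner product of $D_i\tilde x_{(i)}-x^{k-1}$ with an independent vector of norm at most $C$. By (5), the replay errors satisfy
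$$\mathsf N(e^k)\le C\sqrt q\,\big(\|x_W^{k-1}\|_\infty+\mathsf N(e^{k-1})\big).$$
Take $\tau_k=p^{-\gamma}(C'\sqrt q)^k$ for a large constant $C'$. Step 2 of Proposition 1 now applies. With probability at least $1-Kp^{-2}$, every $k\le K$ has $\|x_W^k\|_\infty\le\tau_k$ and $\langle r^k,x^k-x^*\rangle\ge0$.

**Convergence.** Let $F=2L/\Lambda$ and $d_k=\|x^k-x^*\|$. While $d_{k-1}\le R+1$, the argument for (8) gives
$$0\le F(x^k)-F(x^*)\le d_{k-1}^2-d_k^2+2\delta d_k .$$
Thus $d_k\le d_{k-1}+2\delta$, and so $d_k\le R+1$ throughout. Summing over $k$, the average iterate $\bar x$ satisfies
$$F(\bar x)-F(x^*)\le(R^2+R+1)/K .$$
Write $\Phi(x)=\mathbb E\,\phi(x_X,x_W^\top W,X,Y)$. The last part of Assumption 3 gives $|\Phi(\bar x)-\Phi|=O(K^{-1/2})$, with a constant independent of $K$ and $p$.

**Estimating the importance.** Approximate $\phi$ by a polynomial in its first two arguments, as above. On $\|x\|\le2R+1$, this approximates $\Phi(x)$ within $O(\epsilon)$ by a finite sum of multilinear forms of norm at most $C$. Evaluate these forms at independent masked replays of $\bar x$, obtained by averaging replays of the $x^k$. The same replacement argument bounds the conditional $L^2$ error by $C\sqrt q\,\tau_K$, which tends to zero.

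For each fixed $K$, the error is therefore $O(K^{-1/2})$ with probability tending to one, uniformly over the class. Letting $K$ grow sufficiently slowly with $p$ proves the theorem. ∎
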